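# A Short Proof of Estimation Consistency for the Convex Mixture Transition Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary, self-contained proof of the error bound of Tank, Li, Fox and Shojaie for the group lasso estimator in the mixture transition distribution (MTD) model. The original proof controls an empirical process with dependent samples. We show that it suffices to control the score at the true parameter and the entries of one Gram matrix. The argument recovers the bound with a smaller constant and for a wider range of tuning parameters. It also removes a factor $\log^{3/2}T$ from the rate.

**Key words.** categorical time series, Granger causality, group lasso, mixture transition distribution

## 1. Introduction

The MTD model describes the next state of a categorical time series by a mixture of transition tables, one for each of $d$ candidate predictor series. Tank, Li, Fox and Shojaie [11] made its likelihood convex by a change of variables and used a group lasso penalty to select Granger causal series. Their main theorem [11, Theorem 6.1] bounds the error of this estimator in high dimensions.

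Their proof, the only one we know of, first bounds the centered log-likelihood uniformly near the true parameter. This step imports sequential symmetrization, an entropy integral and several covering number comparisons from [10]. A margin condition for the conditional risk is then derived from the KKT conditions. Finally, following [12], the estimator is moved into the controlled neighborhood by interpolation, and two cases are analyzed.

All of these steps can be dropped. Every feasible parameter gives probabilities in $[0,1]$, where $-\log$ has curvature at least one. The *observed* loss therefore has a quadratic lower bound on the whole feasible set. Because probabilities sum to one, the linear term of this bound is a martingale average plus a term of favorable sign. What remains is the usual lasso calculation for least squares. It needs two scalar tail bounds, and we prove both, so no outside result is invoked.

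The ingredients have precedents. Combining a score bound with restricted curvature is the scheme of [1, 8], applied to autoregressive generalized linear models in [5, 14]. Dalalyan and Sebbar [3] use strong convexity of the observed loss for mixtures with independent samples, together with an empirical process bound. In [11], the same curvature is applied to the conditional risk. Transferring a compatibility condition by an entrywise bound on the Gram matrix is done in [13] and in [11]. Our contribution is to show that this elementary route gives the entire MTD theorem, including when the true parameter lies on the boundary or some transitions are impossible.

Section 2 states the results, Section 3 proves them, and Section 4 closes with two remarks.

## 2. Estimation Consistency in the MTD Model

We take the setting and the statement of the original theorem from its proof in the supplement [11, Section SM3]; the main text of the journal version was not available to us.

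### 2.1. The model and the estimator

Let $x_0,\dots,x_T$ be a Markov chain with states in $\{1,\dots,m\}^d$, where $d\ge2$. Write $\mathbb E_{t-1}$ for expectation given $x_0,\dots,x_{t-1}$, and fix a target series $i$.

A parameter $\beta=(\beta_0,\dots,\beta_d)\in\mathbb R^D$, with $D=m+dm^2$, consists of an intercept $\beta_0=\mathbf z^0\in\mathbb R^m$ and blocks $\beta_j=\mathrm{vec}(\mathbf Z^j)$, where $\mathbf Z^j$ is an $m\times m$ matrix. The feasible set $\mathcal B$ is the polytope given by
$$
\beta\ge0,\qquad \mathbf 1^\top\mathbf Z^j=\gamma_j\mathbf 1^\top\ \text{ for some }\gamma_j,\qquad \mathbf 1^\top\mathbf z^0+\sum_{j=1}^d\gamma_j=1 .
$$
Each $\beta\in\mathcal B$ and each state $x$ define a probability distribution on $l\in\{1,\dots,m\}$:
$$
p_\beta(l\mid x)=\mathbf z^0_l+\sum_{j=1}^d\mathbf Z^j_{l\,x_j}=w(l,x)^\top\beta .
$$
Here $w(l,x)\in\{0,1\}^D$ marks the entries being added. For fixed $x$, the vectors $w(1,x),\dots,w(m,x)$ have disjoint supports.

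Let $\mathcal B_{\rm id}\subset\mathcal B$ be the set of *identifiable* parameters, meaning those with a zero in every row of every $\mathbf Z^j$. We suppose that the conditional law of $x_{it}$ is $p_{\beta^0}(\cdot\mid x_{t-1})$ for some $\beta^0\in\mathcal B_{\rm id}$ with nonempty active set $S=\{j\ge1:\beta^0_j\ne0\}$.

Put $W_t=w(x_{it},x_{t-1})$. For $\lambda>0$, the estimator $\hat\beta$ is any minimizer over $\mathcal B$ of $R_n+\lambda\Omega$, where
$$
R_n(\beta)=-\frac1T\sum_{t=1}^T\log(W_t^\top\beta),\qquad \Omega(\beta)=\sum_{j=1}^d\|\beta_j\|_2 .
$$
Error is measured in the norm $\|v\|=\|v_0\|_1+\Omega(v)$. We split it as $\|v\|=a(v)+b(v)$, with
$$
a(v)=\|v_0\|_1+\sum_{j\in S}\|v_j\|_2,\qquad b(v)=\sum_{j\ge1,\ j\notin S}\|v_j\|_2 .
$$
By Cauchy–Schwarz in each block,
$$
\|v\|_1\le m\|v\|. \tag{2.1}
$$

### 2.2. Assumptions

Fix $0<\delta<1$. In asymptotic statements $T\to\infty$ with $m$ and $\delta$ fixed, while $d$ and the chain may depend on $T$.

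**Assumption 1.** The chain is irreducible and aperiodic, with transition operator $P$ and stationary distribution $\pi$. For the law $q$ of $x_0$, the quantity $N_q=\sum_xq(x)^2/\pi(x)$ stays bounded.

A stationary start has $N_q=1$. Let $\rho_k$ be the norm of $P^k$ on the mean-zero functions in $L^2(\pi)$. The pseudo spectral gap of [9] is
$$
\gamma_{ps}=\max_{k\ge1}\frac{1-\rho_k^2}{k}\in(0,1].
$$

**Assumption 2.** Every nonzero value of $p_{\beta^0}(l\mid x)$ is at least $c=c(T,d)>0$.

**Assumption 3.** Let $\Sigma=\mathbb E_\pi[W_1W_1^\top]$. There is a number $\phi>0$, bounded away from zero, such that
$$
\phi^2a(v)^2\le|S|\,v^\top\Sigma v\qquad\text{whenever } v\in\mathcal B_{\rm id}-\beta^0\text{ and } b(v)\le\frac{a(v)}{1-\delta}.
$$

**Assumption 4.** $|S|\sqrt{\log d/(T\gamma_{ps})}\to0$.

The inequality in Assumption 3 holds with the compatibility constant $\phi=\phi(1/(1-\delta),S,\tau)$ of [11, (SM3.35)–(SM3.36)]. We read the block norms there as Euclidean, as the identity $\Omega=\Omega^++\Omega^-$ used in [11] requires. The minimum defining that constant must be restricted to a cone of directions, since shifting mass from a row of $\mathbf Z^j$ to the intercept is a null direction of $\Sigma$. Any cone containing $\mathcal B_{\rm id}-\beta^0$ gives Assumption 3.

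### 2.3. Main result

Almost surely $p_t=W_t^\top\beta^0>0$ for all $t$. Define the centered score $\xi$ and the noise level $\lambda_0$ by
$$
\mu_t=\mathbb E_{t-1}\Big[\frac{W_t}{p_t}\Big],\qquad 
\xi=\frac1T\sum_{t=1}^T\Big(\frac{W_t}{p_t}-\mu_t\Big),\qquad 
\lambda_0=\sup_{0\ne v\in\mathcal B-\beta^0}\frac{|\xi^\top v|}{\|v\|}.
$$

**Theorem 2.1.** *(Estimation error) Suppose Assumptions 1 and 3 hold, and let $\varepsilon=\min\{1,\phi^2/(64m^2|S|)\}$. Outside an event of probability at most*
$$
4D^2\sqrt{N_q}\,\exp(-\gamma_{ps}T\varepsilon^2/288), \tag{2.2}
$$
*we have, simultaneously for all positive $\lambda\ge2\lambda_0/\delta$,*
$$
\|\hat\beta-\beta^0\|\le\frac{8\lambda|S|}{\phi^2}.
$$

In [11], the noise is measured differently. Let $R(\beta)=-T^{-1}\sum_t\mathbb E_{t-1}\log(W_t^\top\beta)$ and $G=R_n-R$. The tuning parameter is compared with a number $\lambda_\epsilon$ such that, for some $M_{\max}>0$,
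$$
\sup_{\beta\in\mathcal B:\ \|\beta-\beta^0\|\le M}|G(\beta)-G(\beta^0)|\le\lambda_\epsilon M\qquad\text{for }0<M\le M_{\max}. \tag{2.3}
$$
The next lemma shows that any such number dominates $\lambda_0$. It also bounds $\lambda_0$ directly, so that (2.3) never has to be verified.

**Lemma 2.2.** *(Noise level)*

1. *If (2.3) holds, then $\lambda_0\le\lambda_\epsilon$.*
2. *Under Assumption 2, let $0<\alpha<1$ and $y=4\log(2D/\alpha)/(cT)$. Then $\lambda_0\le m\max\{\sqrt y,y\}$ with probability at least $1-\alpha$.*

Together these results give the original theorem, both in its conditional form and with its explicit rate.

**Corollary 2.3.** *(Theorem 6.1 of [11]) Suppose Assumptions 1, 3 and 4 hold, together with one of the following:*

1. *$\lambda_\epsilon$ satisfies (2.3) with probability tending to one.*
2. *Assumption 2 holds and $\lambda_\epsilon=Cc^{-1}\sqrt{\log(d)\log^3(T)/T}$ for a constant $C>0$.*

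*Then, with probability tending to one, every positive $\lambda\ge8\lambda_\epsilon/\delta$ gives*
$$
\|\hat\beta_0-\beta^0_0\|_1+\Omega(\hat\beta-\beta^0)\le\frac{4\lambda(1+\delta)^2|S|}{\delta\,\phi^2}.
$$

## 3. Proof of Estimation Consistency

Throughout, $\hat\Sigma=T^{-1}\sum_{t=1}^TW_tW_t^\top$, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix.

### 3.1. Useful lemmas

The first lemma is the main step. It holds pathwise and on all of $\mathcal B$.

**Lemma 3.1.** *(Quadratic lower bound) For every $\beta\in\mathcal B$, with $v=\beta-\beta^0$,*
$$
R_n(\beta)-R_n(\beta^0)\ge\tfrac12v^\top\hat\Sigma v-\lambda_0\|v\| .
$$

*Proof.* We may assume $R_n(\beta)<\infty$. The second derivative of $-\log$ is at least one on $(0,1]$, so
$$
-\log p'+\log p\ge-\frac{p'-p}{p}+\frac{(p'-p)^2}{2}\qquad\text{for }p,p'\in(0,1].
$$
Taking $p=p_t$ and $p'=W_t^\top\beta$ and averaging over $t$ gives
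$$
R_n(\beta)-R_n(\beta^0)\ge\tfrac12v^\top\hat\Sigma v-\xi^\top v-\frac1T\sum_{t=1}^T\mu_t^\top v .
$$
Let $L_t$ be the support of $p_{\beta^0}(\cdot\mid x_{t-1})$. In the expectation defining $\mu_t$, the probability of each outcome cancels the denominator. Hence
$$
\mu_t=\sum_{l\in L_t}w(l,x_{t-1})\in\{0,1\}^D,\qquad 
\mu_t^\top v=\sum_{l\in L_t}p_\beta(l\mid x_{t-1})-1\le0 . \tag{3.1}
$$
Finally, $\xi^\top v\le\lambda_0\|v\|$ by definition. ∎

The other two lemmas are known tail bounds, proved here for completeness. They use the inequalities $e^z\le1+z+z^2$ and $|e^z-1|\le2|z|$, valid for $|z|\le1$. The first is a simple form of Freedman's inequality [4].

**Lemma 3.2.** *(Martingale averages) Let $\kappa>0$, and let $Y_t$ be adapted with $0\le Y_t\le1/\kappa$ and $\mathbb E_{t-1}Y_t\le1$. For $u>0$,*
$$
\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T(Y_t-\mathbb E_{t-1}Y_t)\Big|\ge u\Big)\le2\exp\big(-\kappa T\min\{u^2,u\}/4\big).
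$$

*Proof.* The increment $U_t=Y_t-\mathbb E_{t-1}Y_t$ satisfies $|U_t|\le1/\kappa$ and $\mathbb E_{t-1}U_t^2\le\mathbb E_{t-1}Y_t^2\le1/\kappa$. Thus $\mathbb E_{t-1}e^{\pm\theta U_t}\le e^{\theta^2/\kappa}$ for $0\le\theta\le\kappa$. Successive conditioning and Markov's inequality bound the probability by $2\exp(-T\theta u+T\theta^2/\kappa)$. Take $\theta=\kappa\min\{u,1\}/2$. ∎

The second is a Hoeffding-type version of a bound of Paulin [9]. The proof separates the constant and mean-zero parts of a function, as in [2, 6], and splits time into residue classes, as in [2, 9]. See [7] for another short operator proof of an inequality of this kind.

**Lemma 3.3.** *(Markov chain averages) Under Assumption 1, for any function $f$ with values in $[0,1]$ and any $0<u\le1$,*
$$
\mathbb P\Big(\Big|\frac1T\sum_{t=0}^{T-1}f(x_t)-\pi(f)\Big|\ge u\Big)\le\sqrt{2N_q}\,\exp(-\gamma_{ps}Tu^2/288).
$$

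*Proof.* Call the event $A$. By Cauchy–Schwarz,
$$
\mathbb P(A)=\mathbb E_\pi\Big[\frac{q(x_0)}{\pi(x_0)}\mathbf 1_A\Big]\le\sqrt{N_q\,\mathbb P_\pi(A)} .
$$
It therefore suffices to show that $\mathbb P_\pi(A)\le2\exp(-\gamma_{ps}Tu^2/144)$. Center $f$, so that $\pi(f)=0$ and $|f|\le1$. Let $k$ attain the maximum defining $\gamma_{ps}$, and put $\eta=k\gamma_{ps}=1-\rho_k^2\le1$. If $T<k$, then $\gamma_{ps}T<1$ and the bound is trivial, so assume $T\ge k$.

For $0\le\theta\le\eta/4$, consider the operator $Kg=e^{\theta f/2}P^kg$ on $L^2(\pi)$. Given $\|g\|_\pi=1$, write $P^kg=\bar g+h$ with $\bar g=\pi(g)$. Then $|\bar g|\le1$, $\pi(h)=0$ and $\|h\|_\pi^2\le(1-\eta)(1-\bar g^2)$. Hence
$$
\begin{aligned}
\|Kg\|_\pi^2&=\bar g^2\,\pi(e^{\theta f})+2\bar g\,\pi\big((e^{\theta f}-1)h\big)+\pi(e^{\theta f}h^2)\\
&\le\bar g^2+\theta^2+4\theta\|h\|_\pi+(1+2\theta)\|h\|_\pi^2\\
&\le\bar g^2+9\theta^2/\eta+(1+\eta)\|h\|_\pi^2\\
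&\le1+9\theta^2/\eta ,
\end{aligned}
$$
where the third line uses $4\theta\|h\|_\pi\le8\theta^2/\eta+\eta\|h\|_\pi^2/2$ and $2\theta\le\eta/2$.

Split $\{0,\dots,T-1\}$ into its $k$ residue classes modulo $k$. Each class $I$ has at most $2T/k$ elements, so the Markov property gives
$$
\mathbb E_\pi\exp\Big(\frac\theta2\sum_{t\in I}f(x_t)\Big)=\pi(K^{|I|}\mathbf 1)\le\Big(1+\frac{9\theta^2}{\eta}\Big)^{|I|/2}\le\exp\Big(\frac{9T\theta^2}{k\eta}\Big).
$$
Set $\theta=2ks$, average over the classes, and use convexity of the exponential to obtain
$$
\mathbb E_\pi\exp\Big(s\sum_{t=0}^{T-1}f(x_t)\Big)\le\exp(36Ts^2/\gamma_{ps})\qquad\text{for }0\le s\le\gamma_{ps}/8 .
$$
Markov's inequality with $s=\gamma_{ps}u/72$, applied to $f$ and to $-f$, gives the claim. ∎

### 3.2. Proof of Lemma 2.2

For part 1, note that $G$ is a finite linear combination of logarithms of linear forms that are positive at $\beta^0$. It is therefore differentiable there, and its gradient is $-\xi$. Let $v\in\mathcal B-\beta^0$. Since $\mathcal B$ is convex, (2.3) gives $|G(\beta^0+sv)-G(\beta^0)|\le\lambda_\epsilon s\|v\|$ for small $s>0$. Dividing by $s$ and letting $s\downarrow0$ yields $|\xi^\top v|\le\lambda_\epsilon\|v\|$.

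For part 2, each coordinate of $W_t/p_t$ lies in $[0,1/c]$ and has conditional mean at most one by (3.1). Apply Lemma 3.2 with $\kappa=c$ and $u=\max\{\sqrt y,y\}$, for which $\min\{u^2,u\}=y$. A union bound gives $\mathbb P(\|\xi\|_\infty\ge u)\le2De^{-cTy/4}=\alpha$. By (2.1), $\lambda_0\le m\|\xi\|_\infty$. ∎

### 3.3. Proof of Theorem 2.1

We first control $\hat\Sigma$. Let $Y_t\in\{0,1\}$ be a fixed entry of $W_tW_t^\top$. Then $\mathbb E_{t-1}Y_t=f(x_{t-1})$ for a function $f$ with values in $[0,1]$, and $\pi(f)$ is the corresponding entry of $\Sigma$. Apply Lemma 3.2 with $\kappa=1$ and Lemma 3.3, both with $u=\varepsilon$, and take a union bound over the $D^2$ entries. Outside an event of probability at most (2.2),
$$
\|\hat\Sigma-\Sigma\|_\infty\le2\varepsilon . \tag{3.2}
$$
We assume (3.2) from now on. The rest of the proof is deterministic.

As observed in [11], $\hat\beta\in\mathcal B_{\rm id}$. Indeed, suppose row $l$ of some $\hat{\mathbf Z}^j$ had a positive minimum. Subtracting it from that row and adding it to $\hat{\mathbf z}^0_l$ would preserve feasibility and $R_n$ while strictly decreasing $\Omega$.

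Put $v=\hat\beta-\beta^0$, $a=a(v)$ and $b=b(v)$. Lemma 3.1, the optimality of $\hat\beta$ and the triangle inequality give
$$
\tfrac12v^\top\hat\Sigma v-\lambda_0(a+b)\le R_n(\hat\beta)-R_n(\beta^0)\le\lambda\big(\Omega(\beta^0)-\Omega(\hat\beta)\big)\le\lambda(a-b).
$$
Since $\lambda_0\le\delta\lambda/2$, it follows that
$$
\tfrac12v^\top\hat\Sigma v+\lambda(1-\delta/2)(a+b)\le2\lambda a . \tag{3.3}
$$
The quadratic term is nonnegative, so
$$
\|v\|=a+b\le4a,\qquad b\le\frac{2+\delta}{2-\delta}\,a\le\frac a{1-\delta}.
$$
Thus Assumption 3 applies to $v$. Together with (3.2) and (2.1), it gives
$$
v^\top\hat\Sigma v\ge v^\top\Sigma v-2\varepsilon\|v\|_1^2\ge\frac{\phi^2a^2}{|S|}-32\varepsilon m^2a^2\ge\frac{\phi^2a^2}{2|S|}.
$$
Substituting into (3.3) and using the arithmetic–geometric mean inequality, we get
$$
\frac{\phi^2a^2}{4|S|}+\frac\lambda2\|v\|\le2\lambda a\le\frac{\phi^2a^2}{4|S|}+\frac{4\lambda^2|S|}{\phi^2}.
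$$
Hence $\|v\|\le8\lambda|S|/\phi^2$. ∎

### 3.4. Proof of Corollary 2.3

By Assumption 3, $\varepsilon|S|$ is bounded away from zero. Assumption 4 then gives $\gamma_{ps}T\varepsilon^2/\log d\to\infty$, so (2.2) tends to zero. Since $8\le4(1+\delta)^2/\delta$, it remains only to check that $\lambda_0\le\lambda_\epsilon$ with probability tending to one.

Under condition 1, this is part 1 of Lemma 2.2. Under condition 2, apply part 2 with $\alpha=1/T$. Assumption 4 implies that $cy=4\log(2DT)/T\le1$ for large $T$. As $c\le1$, with probability at least $1-1/T$ we have
$$
\lambda_0\le m\max\{\sqrt y,y\}\le\frac{m\sqrt{cy}}{c}=\frac{2m}{c}\sqrt{\frac{\log(2DT)}{T}}=o(\lambda_\epsilon).\qquad ∎
$$

## 4. Discussion

The shorter argument also improves the rate. Suppose Assumptions 1–4 hold and $\log d=O(cT)$. Fix $\alpha$ and take $\lambda=(2m/\delta)\max\{\sqrt y,y\}$. By Theorem 2.1 and Lemma 2.2, with probability at least $1-\alpha-o(1)$,
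$$
\|\hat\beta-\beta^0\|=O\Big(|S|\sqrt{\frac{\log d}{c\,T}}\Big).
$$
This is smaller than the rate in [11] by a factor of order $c^{-1/2}\log^{3/2}T$.

The proof uses only three properties of the block norm: the triangle inequality, the bound (2.1), and strict monotonicity on nonnegative blocks. The norm $\|v_j\|_1/m$ has all three. With that norm in the definitions of $\Omega$, $a$ and $b$, the same proof covers the lasso penalty $\lambda\sum_j\gamma_j$.
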